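# Stein's phenomenon and nonregular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the true parameter lies on the boundary of the parameter space, the limiting posterior distribution has Gaussian and Gamma components. The latter become arbitrarily precise as the exponents $\alpha_j$ of the prior decrease. We ask when Bayesian inference on the boundary can be improved without being made worse elsewhere. Under Kullback–Leibler loss the answer depends on one number $\kappa$, a codimension in which a Gaussian coordinate counts $1$, a truncated Gaussian coordinate counts $\alpha_j$ and a Gamma coordinate counts $2\alpha_j$. If the risk may rise by $\varepsilon$ elsewhere, the largest possible gain is of order $\varepsilon^{1-\kappa/2}$, $1/\log(1/\varepsilon)$ or $1$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. The same law holds in singular analytic models, where $\kappa$ is twice the real log canonical threshold. The improvements come from a converse to Eaton's recurrence criterion that needs no special form of the likelihood. We apply the results to emission tomography.

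## 1. Introduction

In a regular model, an efficient procedure can always be beaten at a single point. Whether this has a cost depends on the dimension. In dimension one the risk must rise at nearby points [Hájek (1972)], whereas in dimension three or more it need not [Stein (1956)]. For predicting a Gaussian vector under Kullback–Leibler loss, the Bayes procedure for the flat prior is admissible exactly in dimensions one and two [Komaki (2001), Brown, George and Xu (2008)].

Bochkina and Green (2014) found the limit of the posterior distribution when the true parameter is on the boundary. If the prior density behaves like $\prod_j\theta_j^{\alpha_j-1}$ there, the limit has Gaussian, polynomially tilted truncated Gaussian, and Gamma components, and it retains the exponents $\alpha_j$. They observed that lowering these exponents concentrates the Gamma components as much as one likes, with no first-order loss at any fixed interior point. They left open how efficiency should then be formulated. Later work has studied the shape of constrained posteriors and how to sample from them [Brunel (2026), Wang, Chen and Chewi (2026)].

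The closest decision-theoretic results concern particular families. Brown (1971) characterised admissibility for Gaussian means by the recurrence of a diffusion, and Johnstone (1984, 1986) developed a Poisson counterpart. Tsukuma and Kubokawa (2008) found Stein's phenomenon for a Gaussian mean in a polyhedral cone. Komaki (2004) showed that, for independent Poisson counts, the predictor based on $\prod_j\theta_j^{\alpha_j-1}$ is admissible exactly when $\sum_j\alpha_j\le1$. Bickel (1983) studied the cost of doing well at a point for one Gaussian mean. For general regular models there are second-order criteria [Komaki (2006), Hartigan (2012)], based on expansions at interior points. For arbitrary models, Eaton (1992) gave a sufficient condition for admissibility, namely the recurrence of a Markov chain built from the model and the posterior.

In this paper we determine, up to constant factors, how much can be gained at a boundary point or along a boundary face for a given loss elsewhere. A gain can be had at vanishing cost if and only if $\kappa>2$, where $r^\kappa$ is the order of the prior mass within statistical distance $r$ of the target. The proof uses neither a limit experiment nor integration by parts, so it also covers singular models. There it shows that the Bayes generalisation error $\lambda/n$ of Watanabe (2009) can be reduced at no first-order cost if and only if $\lambda>1$.

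Section 2 presents the tomography problem and Section 3 the decision problem. The results are stated in Section 4. Section 5 gives examples, Section 6 returns to tomography, and Section 7 is a discussion. Proofs are in the Appendix.

## 2. Motivating example

### 2.1. Emission tomography

In single photon emission computed tomography (SPECT) we observe independent counts
$$X_i\sim\operatorname{Poisson}(\mathcal T A_i\theta),\qquad i=1,\dots,n.\tag{1}$$
Here $\theta\in[0,\infty)^p$ is the image and $\mathcal T=\sigma^{-2}$ is the exposure time. The matrix $A$ is nonnegative, has nonzero rows $A_i$, and has rank $p$.

Given the true image $\theta^\star$, let $Z=\{i:A_i\theta^\star=0\}$. Let $S_1$ be the set of pixels $j$ with $A_{ij}>0$ for some $i\in Z$; these pixels are necessarily empty. Let $S_0$ be its complement, and let $S_0^\star$ be the set of empty pixels in $S_0$.

### 2.2. Prior distribution

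We consider prior densities
$$\phi(\theta)\prod_{j=1}^p\theta_j^{\alpha_j-1},\qquad\alpha_j>0,\tag{2}$$
with $\phi$ bounded, positive and continuous. The improper log cosh Markov random field used by Bochkina and Green (2014) has this form, with all $\alpha_j=1$. In their limit, the pixels in $S_0$ fluctuate on the scale $\sigma$. Those in $S_1$ have Gamma distributions of shape $\alpha_j$ on the scale $\sigma^2$.

### 2.3. The cost of a small exponent

Take $n=p=A=1$ and $\phi\equiv1$, and predict the count in a second scan of the same length. After a zero count, the posterior predictive probability of another zero is $2^{-\alpha}$. The Kullback–Leibler risk at $\theta=0$ is therefore $\alpha\log2$, which vanishes as $\alpha\to0$. At $\theta=1/\mathcal T$, however, a zero count is followed by a nonzero one with fixed probability, so the risk tends to infinity.

This way of gaining on the boundary thus has a cost, although the cost is invisible at fixed $\theta>0$. Our question is whether every way of gaining has one.

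## 3. Model formulation

### 3.1. Likelihood and loss

The data $X$ have law $P_\theta=P_{\theta,\sigma}$, where $\theta\in\Theta\subseteq\mathbb R^p$ and $\sigma$ is a small noise level. This law has a jointly measurable density $p_\theta(x)$ with respect to a $\sigma$-finite measure $dx$.

Let $Y$ be an independent copy of $X$. A *predictor* is a measurable family of probability densities $q(y\mid x)$. Its risk is
$$R(\theta,q)=E_\theta\log\frac{p_\theta(Y)}{q(Y\mid X)}.$$
This loss does not depend on the parametrisation, which matters when coordinates converge at different rates.

We write $H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$. It bounds $|P_\theta(E)-P_{\theta'}(E)|$ for every event $E$.

### 3.2. Bayesian formulation

For a $\sigma$-finite prior $\pi$, put
$$m(x)=\int p_\theta(x)\,\pi(d\theta),\qquad m(x,y)=\int p_\theta(x)p_\theta(y)\,\pi(d\theta).$$
We also write $m$ for the measure $m(x)\,dx$. The Bayes predictor is $q_\pi(y\mid x)=m(x,y)/m(x)$.

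**Assumption M.** For small $\sigma$, both marginal densities are positive and finite almost everywhere, and $R(\theta,q_\pi)<\infty$ for every $\theta$.

The *gain* of a predictor $q$ is
$$\Delta(\theta,q)=R(\theta,q_\pi)-R(\theta,q)=E_\theta\log w,\qquad w=\frac{q(Y\mid X)}{q_\pi(Y\mid X)}.$$
The variable $\log_+w$ is integrable, because $E_\theta[q(Y\mid X)/p_\theta(Y)]\le1$ and $R(\theta,q_\pi)<\infty$.

## 4. The analogue of Stein's theorem

### 4.1. Notation and assumptions

Constants $c,C,D>0$ do not depend on $\sigma$, on $\varepsilon$ or on the parameter value, and may change from line to line.

Partition $\{1,\dots,p\}$ into $S_0$ and $S_1$, and let $S_0^\star\subseteq S_0$. Fix $\theta^\star$ with $\theta_j^\star=0$ for $j\in S_0^\star\cup S_1$. Choose $I\subseteq S_0\setminus S_0^\star$ with $|I|<p$, and a compact box $Q\subset\mathbb R^I$ with nonempty interior. We seek a gain on the set
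$$F=\{\theta:\ \theta_I\in Q,\ \theta_j=\theta^\star_j\text{ for }j\notin I\}.$$
For $I=\varnothing$ this is the point $\theta^\star$. For $I=S_0\setminus S_0^\star$ it is a piece of a boundary face. Points of $F$ are denoted by $\vartheta$.

Define coordinates $z(\theta)$ by $z_j=\theta_j$ for $j\in S_0$ and $z_j=\sqrt{\theta_j}$ for $j\in S_1$.

**Assumption B** (Boundary). On $\Theta$ we have $\theta_j\ge0$ for $j\in S_0^\star\cup S_1$. For some $\delta>0$, $\Theta$ contains the set $F_\delta$ of all points that satisfy these inequalities and have $\operatorname{dist}(z(\theta),z(F))\le\delta$.

**Assumption S** (Smoothness). There is a measurable map $\eta:\Theta\to\mathbb R^d$, not depending on $\sigma$, with the following properties.

1. $H(\theta,\theta')\le C_S|\eta(\theta)-\eta(\theta')|/\sigma$ for all $\theta,\theta'$.
2. $\eta$ is a Lipschitz function of $z$ on $F_\delta$, and $|\eta(\theta)-\eta(\vartheta)|\ge c\min\{\delta,|z(\theta)-z(\vartheta)|\}$ for $\theta\in\Theta$ and $\vartheta\in F$.
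3. $E_\vartheta\log_+^2(p_\vartheta/p_\theta)(X)\le C$ whenever $\vartheta\in F$ and $|\eta(\theta)-\eta(\vartheta)|\le\sigma$.

**Assumption P** (Prior). On $F_\delta$, the prior has a density lying between two positive multiples of $\prod_{j\in S_0^\star\cup S_1}\theta_j^{\alpha_j-1}$, where $\alpha_j>0$. Also $\pi(|\eta|\le r)\le Cr^D$ for $r\ge1$.

**Assumption L** (Localisation). Some estimator $\hat\eta(X)$ satisfies $E_\theta\exp(|\hat\eta-\eta(\theta)|/\sigma)\le C$ for all $\theta$.

Assumptions S and L say that $|\eta(\theta)-\eta(\theta')|/\sigma$ measures statistical distance. Unlike the assumptions of Bochkina and Green (2014), they concern sampling from parameter values other than $\theta^\star$, as a comparison of risks requires.

The relevant codimension of $F$ is
$$\kappa=|S_0\setminus S_0^\star|-|I|+\sum_{j\in S_0^\star}\alpha_j+2\sum_{j\in S_1}\alpha_j.\tag{3}$$
When $I=\varnothing$, $\sigma^\kappa$ is the factor that normalises the marginal likelihood in their proof.

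### 4.2. The main result

We begin with two lemmas that hold in any model satisfying Assumption M. Regard the Bayes predictor as a Markov kernel on the sample space, and tilt it by a function $u$:
$$Ku(x)=\int u(y)\,q_\pi(y\mid x)\,dy,\qquad q_u(y\mid x)=\frac{q_\pi(y\mid x)\,u(y)}{Ku(x)}.$$

**Lemma 1.** *If $0<u<\infty$ almost everywhere and $Ku/u$ is essentially bounded, then for every $\theta$,*
$$\Delta(\theta,q_u)=E_\theta\log\frac{u(X)}{Ku(X)}.$$

**Lemma 2.** *If $H(\theta,\theta')\le1/2$ and $u$ is square integrable under both laws, then*
$$|E_\theta u-E_{\theta'}u|\le\operatorname{sd}_\theta(u)+\operatorname{sd}_{\theta'}(u).$$

The tilt is Doob's transform, and the right-hand side in Lemma 1 is the expression in the variational formula of Donsker and Varadhan (1975). Lemma 2 is a form of the Hellinger version of the Cramér–Rao inequality [see Pitman (1979)].

**Proposition 1.** *Under Assumption M, let $s\ge0$ be such that $v=\sum_{k\ge0}K^ks$ is finite almost everywhere, and put $u=2-e^{-v}$. Then $\Delta(\theta,q_u)\ge0$ for every $\theta$, with strict inequality whenever $P_\theta(s>0)>0$.*

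**Remark 1.** Eaton's chain alternately draws a parameter from the posterior and fresh data from the model. Its data component has kernel $K$ [Hobert and Robert (1999)]. If $s(x)$ is the posterior probability of a set, then $v$ is the expected number of visits to that set. Proposition 1 therefore says that *transience implies inadmissibility*. This is a converse to Eaton's criterion, with Kullback–Leibler loss in place of his bounded quadratic losses. We know of no earlier converse that holds for general models.

To state the main result, let
$$N_\sigma=\{\theta:\ H(\theta,\vartheta)\le1/16\text{ for some }\vartheta\in F\}.$$
The largest gain on $N_\sigma$ that is available at cost $\varepsilon$ is
$$G_\sigma(\varepsilon)=\sup\Big\{\inf_{\theta\in N_\sigma}\Delta(\theta,q):\ \inf_{\theta\in\Theta}\Delta(\theta,q)\ge-\varepsilon\Big\}.$$

**Theorem 1.** *Under Assumptions M, B, S, P and L, there are $c,C,\varepsilon_0>0$ such that, for small $\sigma$ and $\sigma^{\max(\kappa,2)}\le\varepsilon\le\varepsilon_0$,*
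$$c\,\psi_\kappa(\varepsilon)\le G_\sigma(\varepsilon)\le C\,\psi_\kappa(\varepsilon),\qquad
\psi_\kappa(\varepsilon)=\begin{cases}\varepsilon^{1-\kappa/2},&\kappa<2,\\ 1/\log(1/\varepsilon),&\kappa=2,\\ 1,&\kappa>2.\end{cases}$$

**Remark 2.** For $\kappa>2$, a fixed gain costs only $\sigma^\kappa$. If $\pi$ is proper, this order cannot be reduced, since $\int\Delta\,d\pi\le0$ and $\pi(N_\sigma)\ge c\sigma^\kappa$.

The threshold is unchanged if a gain is required only on $F$ itself. We say that $q_\pi$ can be *improved freely on $F$* if there are predictors $q_\sigma$ with
$$\liminf_{\sigma\to0}\ \inf_{\theta\in\Theta}\Delta(\theta,q_\sigma)\ge0\tag{4}$$
and $\liminf_{\sigma\to0}\inf_{\vartheta\in F}\Delta(\vartheta,q_\sigma)>0$.

**Theorem 2.** *Under the same assumptions, $q_\pi$ can be improved freely on $F$ if and only if $\kappa>2$. Moreover, suppose that $\kappa\le2$, that (4) holds, and that the true value $\vartheta$ is uniformly distributed on $F$. Then $q_\sigma(Y\mid X)/q_\pi(Y\mid X)\to1$ in probability, and the mean of $\Delta(\vartheta,q_\sigma)_+$ tends to zero.*

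### 4.3. Efficiency of the Gaussian–Gamma posterior

There is an exact version of the theorem. Let $\Omega$ be positive definite, and let $B$ be a nonnegative matrix with no zero row or column. Consider independent observations
$$X_0\sim\mathcal N(\theta_{S_0},\Omega^{-1}),\qquad X_i\sim\operatorname{Poisson}(B_i\theta_{S_1}),\quad i=1,\dots,n.\tag{5}$$
The only constraints are $\theta_j\ge0$ for $j\in S_0^\star\cup S_1$, and the prior density is $\prod_{j\in S_0^\star\cup S_1}\theta_j^{\alpha_j-1}$. When all counts vanish, the posterior is exactly of the limiting form found by Bochkina and Green (2014).

**Corollary 1.** *In model (5), define $\kappa$ by (3) with $I=\varnothing$. If $\kappa\le2$, then $q_\pi$ is admissible. If $\kappa>2$, some predictor has strictly smaller risk at every $\theta$.*

This contains the Gaussian threshold and Komaki's Poisson threshold, and shows how they combine. For instance, with flat priors, one Gaussian component and one Gamma component are each admissible alone but inadmissible together.

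### 4.4. Independent observations

Suppose that $X$ consists of $n$ i.i.d. observations and $\sigma=n^{-1/2}$. Let $\Delta_n(\theta,q)$ denote the gain over the Bayes predictor when only the next observation is predicted. This is density estimation under Kullback–Leibler loss, where risks are of order $1/n$.

**Corollary 2.** *Under the assumptions of Theorem 1, there are density estimators $q_n$ with*
$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta}n\Delta_n(\theta,q_n)\ge0\quad\text{and}\quad\liminf_{n\to\infty}\ \inf_{\vartheta\in F}n\Delta_n(\vartheta,q_n)>0$$
*if and only if $\kappa>2$.*

### 4.5. Singular models

Now take $F=\{\theta^\star\}$ and allow $\eta$ to be degenerate. We use multi-index notation.

**Assumption R** (Normal crossings). There are finitely many measurable maps $\varphi:[0,1]^p\to\Theta$, each with exponents $k_j\ge0$ and $h_j>-1$, with the following properties.

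1. $\pi$ lies between two positive multiples of the sum of the images of the measures $\xi^h\,d\xi$.
2. $\eta(\varphi(\xi))-\eta(\theta^\star)=\xi^ke(\xi)$, where $e$ is continuously differentiable and nowhere zero on the cube.
3. $k\ne0$ for at least one map.

Suppose that $\Theta$ is compact, is the closure of its interior, and is defined by finitely many analytic inequalities. Suppose also that $\eta$ is analytic and nonconstant on a connected neighbourhood of $\Theta$, and that $\pi$ has a positive continuous density. Then Assumption R holds, by Hironaka's resolution of singularities applied to $|\eta-\eta(\theta^\star)|^2$ and to the functions defining $\Theta$ [see Watanabe (2009), Chapters 2 and 6].

The real log canonical threshold is $\lambda=\min(h_j+1)/(2k_j)$, the minimum being over all maps and all $j$ with $k_j>0$.

**Theorem 3.** *Under Assumptions M, S(1), S(3), L and R, put $\kappa=2\lambda$. Then the bounds of Theorem 1 hold for $\sigma\le\varepsilon\le\varepsilon_0$, and the conclusions of Theorem 2 and Corollary 2 hold. In particular, free improvement at $\theta^\star$ is possible if and only if $\lambda>1$.*

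## 5. Examples

The first three models are those treated by Bochkina and Green (2014).

**Example 1** (Poisson likelihood). In Section 2.3 we have $\kappa=2\alpha$; the assumptions are verified in Section 6. A gain near zero at cost $\varepsilon$ has order $\varepsilon^{1-\alpha}$ for $\alpha<1$, and order $1/\log(1/\varepsilon)$ for the flat prior. Free improvement is possible only for $\alpha>1$.

**Example 2** (Binomial distribution). Let $X_j\sim\operatorname{Bin}(n_j,\theta_j)$ independently, with $n_j\asymp\sigma^{-2}$ and independent $\operatorname{Beta}(\alpha,1)$ priors. Suppose that $p_1\ge1$ of the $\theta_j^\star$ vanish, forming $S_1$, and that the others lie in $(0,1)$.

Put $\eta_j=(\sqrt{\theta_j},\sqrt{1-\theta_j})$. Then $H^2\le\sum_jn_j|\eta_j-\eta_j'|^2$, and S(2) is clear. The log-likelihood ratio in S(3) has bounded mean and variance. For the plug-in estimator, Chernoff's bound gives $P_\theta(\sqrt{n_j}\,|\hat\eta_j-\eta_j|\ge r)\le2e^{-r^2}$, and hence Assumption L.

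Along the face, $\kappa=2\alpha p_1$. With the uniform prior, two vanishing probabilities suffice for a free improvement. With $\alpha=1/2$, three are needed.

**Example 3** (Mixed effects model). Consider $n=\sigma^{-2}$ classes of a fixed size, at least two, with $X_{ij}\mid\beta_i\sim\mathcal N(\mu+\beta_i,\tau^2)$ and $\beta_i\sim\mathcal N(0,\theta)$. Restrict $(\mu,\tau^2,\theta)$ to a compact box on which $\tau^2>0$. Let $\theta^\star=0$, let the other true values be interior, and let the prior density be comparable to $\theta^{\alpha-1}$.

Take $\eta$ to be a small multiple of $(\mu,\tau^2,\theta)$. The class vectors are Gaussian. Their mean and covariance are linear in $\eta$, and the covariance is uniformly nonsingular, which gives Assumption S with $S_1=\varnothing$. The analysis of variance estimators are unbiased Gaussian polynomials of degree at most two, with variance $O(\sigma^2)$, which gives Assumption L.

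Along the face $\theta=0$ we have $\kappa=\alpha$, so free improvement requires $\alpha>2$. At a single point of the face, $\kappa=2+\alpha$, and it is always possible.

**Example 4** (Rank one matrices). Observe $ab^T$ with independent $\mathcal N(0,\sigma^2)$ errors in each entry. Let $a$ and $b$ have uniform priors on $[-1,1]^{d_1}$ and $[-1,1]^{d_2}$, and let the true matrix be zero. Theorem 3 applies with $\eta=ab^T$.

The prior mass of $\{|a||b|\le r\}$ has order $r^{\min(d_1,d_2)}$, up to a logarithm, so $\kappa=\min(d_1,d_2)$. Free improvement at zero is possible for $3\times3$ matrices. It is impossible for $2\times d_2$ matrices, however large $d_2$ is.

## 6. Improving the Bayes predictor for SPECT

### 6.1. Verification of the assumptions

Consider model (1) with prior (2), and take $Q\subset(0,\infty)^I$. All points of $F$ then share the sets $Z$, $S_1$ and $S_0^\star$, and Assumption B holds. Put $\eta=\sqrt{A\theta}$ and $\hat\eta=\sigma\sqrt X$, coordinatewise.

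We have $H^2=2-2\exp(-|\eta-\eta'|^2/2\sigma^2)$, which gives S(1).

For $i\in Z$, the function $\eta_i=(\sum_{j\in S_1}A_{ij}z_j^2)^{1/2}$ is a seminorm in $z$. The other $\eta_i$ are smooth near $F$. Hence $\eta$ is Lipschitz on $F_\delta$ for small $\delta$. The rows in $Z$ give $|\eta(\theta)-\eta(\vartheta)|\ge c|z_{S_1}|$, and the rank condition gives $|\eta(\theta)-\eta(\vartheta)|\ge c|\theta-\vartheta|$ on bounded sets. Since $|\eta|^2\asymp|\theta|$, we obtain S(2), and also the growth condition in Assumption P.

In S(3), the rows in $Z$ contribute a constant that is at most $1$. The other rows contribute terms with bounded mean and variance.

A Poisson variable $N$ satisfies $P(|\sqrt N-\sqrt{EN}|\ge r)\le2e^{-r^2}$, by Chernoff's bound, and this gives Assumption L. Finally, the marginal densities are positive and finite, and their logarithms grow at most polynomially in the counts. This gives Assumption M.

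### 6.2. Implications for the choice of prior

Let $F$ be a box of images with a given nonempty set of empty pixels, the other intensities being free to vary. By Theorem 2, the Bayes predictor can be improved freely at all these images simultaneously if and only if
$$\sum_{j\in S_0^\star}\alpha_j+2\sum_{j\in S_1}\alpha_j>2.$$
The number of nonempty pixels plays no part. For the log cosh prior the condition is $|S_0^\star|+2|S_1|\ge3$, so two pixels lying on empty rays are enough.

The left-hand side is largest at the zero image, where it equals $2\sum_j\alpha_j$. Hence no boundary face admits such an improvement if and only if $\sum_{j=1}^p\alpha_j\le1$.

## 7. Discussion

Inference on the boundary is subject to an efficiency bound once risks are compared uniformly in the parameter. For $\kappa\le2$, any fixed gain on the boundary has a nonvanishing cost elsewhere, whether it comes from a smaller exponent or from any other device. For $\kappa>2$, the Bayes predictor leaves a fixed gain unused. As usual, admissibility alone is not a recommendation: Section 2.3 shows that very small exponents have very large maximal risk.

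The results have limits. The constants in Theorem 1 are not identified and may depend on the dimension, which is fixed throughout. The improved predictor is defined by a convergent series, and we have not studied its computation. The loss is Kullback–Leibler, and we make no claim about the coverage of credible intervals. It would be interesting to find the exact constant in $G_\sigma(\varepsilon)$ as $\varepsilon\to0$, and to let the number of pixels grow.

## Appendix: Proofs

### A.1. Proof of the main result

Dividing $\pi$ by $\sigma^\kappa$ does not change $q_\pi$, and we do so from now on. Put $\varpi=\sigma^{|I|}$ and
$$t_\vartheta(\theta)=|\eta(\theta)-\eta(\vartheta)|/\sigma,\qquad t(\theta)=\inf_{\vartheta\in F}t_\vartheta(\theta).$$
Define statistics $T_\vartheta$ and $T$ in the same way, with $\hat\eta(X)$ in place of $\eta(\theta)$. Assumption L gives
$$E_\theta e^{|T-t(\theta)|}\le C,\qquad E_\theta e^{|T_\vartheta-t_\vartheta(\theta)|}\le C.\tag{6}$$

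The geometry of the model enters only through the next lemma, which is proved in Section A.2.

**Lemma 3.** *For small $\sigma$, the following hold uniformly in $\vartheta\in F$.*

*(a) $\pi(t\le r)\le Cr^\kappa(1+\sigma r)^D$ for $r\ge1$, and $\int e^{-t_\vartheta}d\pi\le C\varpi$.*

*(b) For each fixed $b\in(0,1]$ there are a measure $\mu(d\omega)$, of constant mass $c_b>0$, and curves $\theta(\tau,\omega)$, $0\le\tau\le1+1/\sigma$, such that:*

- *$|\eta(\theta(\tau,\omega))-\eta(\theta(\tau',\omega))|\le b\sigma|\tau-\tau'|$;*
- *the image of $\tau^{\kappa-1}d\tau\,\mu(d\omega)$ is at most $\pi$;*
- *under $\mu/c_b$, the point $\theta(0,\omega)$ is uniform on $F$, and it lies in $\{t_\vartheta\le b\}$ with probability at least $c_b'\varpi$.*

Part (a) and (6) imply
$$\int e^{-t/J}d\pi\le CJ^\kappa\quad(1\le J\le1/\sigma),\qquad m\{T_\vartheta\le r\}\le C\varpi e^r.\tag{7}$$
The second bound uses $P_\theta(T_\vartheta\le r)\le Ce^{r-t_\vartheta(\theta)}$.

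Let $\pi_b\le\pi$ be the image of $\tau^{\kappa-1}\mathbf 1_{[1,2]}(\tau)\,d\tau\,\mu(d\omega)$. Put $b_0=\min\{1/3,1/(48C_S)\}$, $\pi_0=\pi_{b_0}$ and $U_\vartheta=\{t_\vartheta\le3b_0\}$. Then $\pi_0$ has constant positive mass and is carried by $N_\sigma\cap\{t\le1\}$. Moreover,
$$\pi_0(U_\vartheta)\ge c\varpi,\qquad H(\theta,\vartheta)\le1/16\ \text{ for }\theta\in U_\vartheta.\tag{8}$$

For $u\in L^2(m)$ and $0<\varepsilon\le1$, write
$$f(\theta)=E_\theta u,\qquad d(\theta)=\operatorname{sd}_\theta(u),\qquad\mathcal E(u)=\int(d^2+\varepsilon f^2)\,d\pi.$$
Note that $\|u\|^2=\int(d^2+f^2)\,d\pi$. The next lemma is an inequality of Hardy type.

**Lemma 4.** *For each integer $1\le J\le1/\sigma$,*
$$\int f^2d\pi_0\le C_1\mathcal R\,\mathcal E(u),\qquad\text{where }\ \mathcal R=\sum_{k=1}^Jk^{1-\kappa}+\frac1{\varepsilon J^\kappa}.$$

*Proof.* Fix $\omega$ and $\tau\in[1,2]$. For $k=1,\dots,J$, let $f_k$ and $d_k$ be the values of $f$ and $d$ at $\theta(\tau+k-1,\omega)$. They are finite for almost every $(\tau,\omega)$. Consecutive points are at Hellinger distance at most $C_Sb_0\le1/2$. Lemma 2 therefore gives
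$$|f_1|\le|f_j|+2\sum_{k\le J}d_k,\qquad j\le J.$$
Average over $j$ with weights $j^{\kappa-1}/M$, where $M=\sum_{j\le J}j^{\kappa-1}\asymp J^\kappa$. By the Cauchy–Schwarz inequality,
$$f_1^2\le\Big(\frac1{\varepsilon M}+4\sum_{k\le J}k^{1-\kappa}\Big)\sum_{k\le J}k^{\kappa-1}(d_k^2+\varepsilon f_k^2).$$
Now integrate over $\tau$ and $\omega$, using $(\tau+k-1)^{\kappa-1}\asymp k^{\kappa-1}$ and Lemma 3(b). ∎

*Proof of the lower bound in Theorem 1.* We turn Lemma 4 into a positive supersolution, as in the Agmon–Allegretto–Piepenbrink principle, and tilt by it.

The operator $K$ on $L^2(m)$ is self-adjoint and positive semidefinite, with $\langle u,Ku\rangle=\int f^2d\pi$. So that the argument can be reused, we record this as
$$\langle u,Ku\rangle\le\int\{f^2+(1-a)d^2\}\,d\pi,\tag{9}$$
where for now $a=1$. Since $1-e^{-a\varepsilon}\ge a\varepsilon/2$, it follows that
$$\|u\|^2-e^{-a\varepsilon}\langle u,Ku\rangle\ge\tfrac a2\,\mathcal E(u).\tag{10}$$

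Define
$$K_0u(x)=\frac1{m(x)}\int p_\theta(x)\,E_\theta u\ \pi_0(d\theta).$$
This operator is also self-adjoint, with $\langle u,K_0u\rangle=\int f^2d\pi_0$. Put $\gamma=1/(4C_1\mathcal R)$ and $\mathcal L=e^{-a\varepsilon}K+a\gamma K_0$. By (10) and Lemma 4,
$$\|u\|^2-\langle u,\mathcal Lu\rangle\ge\tfrac a4\,\mathcal E(u)\ge\tfrac{a\varepsilon}4\|u\|^2.$$
As $\mathcal L$ is self-adjoint and positive semidefinite, $\|\mathcal L\|<1$.

Choose any strictly positive $u_0\in L^2(m)$ and set $u=\sum_{k\ge0}\mathcal L^ku_0$. Since $\mathcal L$ preserves positivity, we have $0<u<\infty$ and $u\ge\mathcal Lu$ almost everywhere. Thus
$$Ku/u\le e^{a\varepsilon}(1-a\gamma K_0u/u).$$
Lemma 1 now gives
$$\Delta(\theta,q_u)\ge a\big\{\gamma\,E_\theta[K_0u/u]-\varepsilon\big\}\qquad\text{for every }\theta.\tag{11}$$
In particular, the cost is at most $a\varepsilon$.

We next show that $E_\theta[K_0u/u]\ge c$ on $N_\sigma$. Let $H(\theta,\vartheta)\le1/16$ with $\vartheta\in F$. Let $\bar P$ be the mixture of the laws $P_{\theta'}$ under $\pi_0$ conditioned on $U_\vartheta$, and put
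$$s(x)=\frac1{m(x)}\int_{U_\vartheta}p_{\theta'}(x)\,\pi_0(d\theta').$$
Then $d\bar P=s\,dm/\pi_0(U_\vartheta)$. By (6), there is a constant $r$ with $\bar P(T_\vartheta>r)\le1/16$. By (7) and (8), there is a constant $c_1>0$ with
$$\bar P(s<c_1,\ T_\vartheta\le r)\le c_1\,m\{T_\vartheta\le r\}/\pi_0(U_\vartheta)\le1/16.$$
Every $\theta'\in U_\vartheta$ has $H(\theta,\theta')\le1/8$, so $P_\theta(s\ge c_1)\ge3/4$.

Let $u_*$ be a median of $u$ under $P_\theta$. For $\theta'\in U_\vartheta$ we have $P_{\theta'}(u\ge u_*)\ge3/8$, so $E_{\theta'}u\ge u_*/4$. Hence $K_0u\ge u_*s/4$. The event $\{u\le u_*,\ s\ge c_1\}$ has $P_\theta$-probability at least $1/4$, and on it $K_0u/u\ge c_1/4$. Therefore $E_\theta[K_0u/u]\ge c_1/16$.

Finally, take $J=\lfloor\min(\varepsilon^{-1/2},1/\sigma)\rfloor$. In the stated range of $\varepsilon$ this gives $\mathcal R\le C/\psi_\kappa(\varepsilon)$. By (11), the gain on $N_\sigma$ is at least $a\{c\psi_\kappa(\varepsilon)-\varepsilon\}$. Since $\varepsilon=o(\psi_\kappa(\varepsilon))$, the lower bound follows. ∎

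The upper bound is a quantitative form of the method of Blyth (1951). Let $\mathbb M=\pi(d\theta)P_\theta(dx)P_\theta(dy)$.

**Lemma 5.** *For $\varepsilon$ as in Theorem 1, there is a $\frac12$-Lipschitz function $\chi$ on $[0,\infty)$, with $\chi(0)=0$, that has the following property. Put $g=e^{-\chi(t(\theta))}$ and $\hat g=e^{-\chi(T(x))}$. Then every predictor with $\inf_\Theta\Delta\ge-\varepsilon$ satisfies*
$$\int(\Delta+\varepsilon)\,g\,d\pi+\int\big(\sqrt{\hat gw}-\sqrt g\big)^2d\mathbb M\le C\psi_\kappa(\varepsilon).\tag{12}$$

*Proof.* We shall choose $\chi$ so that $g$ is $\pi$-integrable, $0\le\chi'\le1/2$, $\chi'$ is nonincreasing, and $(1+t)\chi'(t)$ is nondecreasing.

Apply the inequality $\log x\le x-1-(\sqrt x-1)^2$ with $x=\hat gw/g$. This gives
$$g\log w+\big(\sqrt{\hat gw}-\sqrt g\big)^2\le g\log(g/\hat g)-g+\hat gw.$$
We have $\int\hat gw\,d\mathbb M=\int\hat g\,dm=\int\hat g\,d\mathbb M$, and by (6) every term on the right is integrable. With $\zeta=\chi(T)-\chi(t)$, the integral of the right-hand side is
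$$\int g\,E_\theta(\zeta-1+e^{-\zeta})\,d\pi\le\int g\,E_\theta\big(\zeta^2e^{|\zeta|}\big)\,d\pi.$$
The conditions on $\chi$ give both $|\zeta|\le|T-t|/2$ and $|\zeta|\le\chi'(t)(1+|T-t|)|T-t|$. By (6), the left-hand side of (12) is therefore at most
$$C\int\{\chi'(t)^2+\varepsilon\}\,e^{-\chi(t)}\,d\pi.\tag{13}$$

If $\kappa>2$, take $\chi(t)=t/2$. If $\kappa<2$, take $\chi(t)=\sqrt\varepsilon\,t$. In both cases (7) bounds (13) by $C\psi_\kappa(\varepsilon)$.

If $\kappa=2$, put $J=\varepsilon^{-1/4}$ and $\Lambda=1+\log J$; for small $\varepsilon_0$ we have $\Lambda\ge4$. Define
$$e^{-\chi(t)}=\{1-\log(1+t)/\Lambda\}^2\qquad\text{for }1+t\le J,$$
and continue $\chi$ linearly with slope $2/J$. On the first range, $\chi'(t)=2/\{(1+t)(\Lambda-\log(1+t))\}$, so the conditions on $\chi$ hold.

On that range, $\chi'^2e^{-\chi}=4\Lambda^{-2}(1+t)^{-2}$. Summing over dyadic shells with Lemma 3(a), its integral is at most $C/\Lambda$. On the second range, $\chi'^2e^{-\chi}\le C\Lambda^{-2}J^{-2}e^{-t/J}$, whose integral is at most $C/\Lambda^2$. Lastly, $e^{-\chi}\le Ce^{-t/J}$ everywhere, so $\varepsilon\int g\,d\pi\le C\sqrt\varepsilon$. Thus (13) is at most $C/\log(1/\varepsilon)$. ∎

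*Proof of the upper bound in Theorem 1.* In (12) we have $\Delta+\varepsilon\ge0$ everywhere. The set $N_\sigma\cap\{t\le1\}$ has $\pi$-mass at least $c$, and $g\ge e^{-1/2}$ on it. Hence $\inf_{N_\sigma}\Delta\le C\psi_\kappa(\varepsilon)$. ∎

*Proof of Theorem 2.* For $\kappa>2$, apply Theorem 1 with $\varepsilon=\sigma$.

Suppose that $\kappa\le2$ and that (4) holds. Apply Lemma 5 with $\varepsilon=\max\{\sigma,-\inf_\Theta\Delta\}\to0$, both to $q_\sigma$ and to $q_\pi$. Fix $b\in(0,1]$. The measure $\pi_b\le\pi$ has constant mass, and $g\ge e^{-1}$ almost everywhere under it. Mix the laws $P_\theta\otimes P_\theta$ by the normalised measure $\pi_b$. Under this mixture, (12) shows that $\hat gw/g\to1$ and $\hat g/g\to1$ in probability, so $w\to1$ in probability.

By Lemma 3(b) and S(1), this mixture is within total variation distance $4C_Sb$ of the uniform mixture over $F$. Since $b$ is arbitrary, $w\to1$ in probability under the latter as well.

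It remains to show that $\log_+w$ is uniformly integrable under $P_\vartheta\otimes P_\vartheta$, over $\vartheta\in F$ and small $\sigma$. Write
$$w=\frac{q_\sigma(Y\mid X)}{p_\vartheta(Y)}\cdot\frac{m(X)}{\varpi\,p_\vartheta(X)}\cdot\frac{\varpi\,p_\vartheta(X)p_\vartheta(Y)}{m(X,Y)}.$$
The first factor has mean at most $1$. By (6) and (7), the second exceeds $e^r$ with probability at most
$$P_\vartheta(T_\vartheta>r/2)+e^{-r}\varpi^{-1}m\{T_\vartheta\le r/2\}\le Ce^{-r/2}.$$
Let $\nu$ be $\pi_0$ conditioned on $U_\vartheta$. By (8) and Jensen's inequality, the logarithm of the third factor is at most
$$C+\int\Big\{\log_+\frac{p_\vartheta}{p_\theta}(X)+\log_+\frac{p_\vartheta}{p_\theta}(Y)\Big\}\,\nu(d\theta),$$
which is bounded in $L^2$ by S(3).

Thus $\log_+w$ is bounded in $L^2$, and its mean under the uniform mixture tends to zero. Since $\Delta(\vartheta,q_\sigma)_+\le E_\vartheta\log_+w$, the theorem follows. ∎

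### A.2. Auxiliary results

*Proof of Lemma 1.* We have $\log w=W+\log(u/Ku)(X)$, where $W=\log u(Y)-\log u(X)$. The last term is bounded below and $\log_+w$ is integrable, so $W_+$ is integrable. Under every $\theta$ the law of $W$ is symmetric. Hence $W$ is integrable and has mean zero. ∎

*Proof of Lemma 2.* Let $\bar f$ be the average of the two means and let $\rho$ be their distance. Then
$$\rho=\Big|\int(u-\bar f)(\sqrt{p_\theta}-\sqrt{p_{\theta'}})(\sqrt{p_\theta}+\sqrt{p_{\theta'}})\,dx\Big|\le H\,\{\operatorname{sd}_\theta(u)+\operatorname{sd}_{\theta'}(u)+\rho\}.$$
Now use $H\le1/2$. ∎

*Proof of Proposition 1.* Since $Kv=v-s$ almost everywhere, Jensen's inequality gives $Ku\le2-e^{s-v}\le u$. The last inequality is strict where $s>0$. Apply Lemma 1. ∎

*Proof of Lemma 3.* Write $z_\perp$ for the coordinates of $z(\theta)-z(\theta^\star)$ outside $I$. On $F_\delta$, the original prior has a density in $z$ comparable to
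$$\prod_{j\in S_0^\star}z_j^{\alpha_j-1}\prod_{j\in S_1}z_j^{2\alpha_j-1}.$$
Take polar coordinates $z_\perp=re$, with $e$ a unit vector in the permitted cone. This density becomes the product of $r^{\kappa-1}dr$, a finite nonzero measure in $e$, and Lebesgue measure in $\theta_I$.

By S(2) and Assumption P, the original prior mass of $\{\sigma t\le r\}$ is at most $Cr^\kappa(1+r)^D$. That of $\{\sigma t_\vartheta\le r\}$ is at most $Cr^{\kappa+|I|}(1+r)^D$. This proves (a).

For (b), let $\omega=(\theta_I,e)$ with $\theta_I\in Q$, and put $z_\perp=b'\sigma\tau e$. Here $b'$ is the smaller of $\delta/2$ and $b$ divided by the Lipschitz constant of $\eta$. Take $\mu$ to be a small constant multiple of the product measure in $(\theta_I,e)$. The last assertion holds because a ball of radius $b'\sigma$ centred in the box $Q$ meets $Q$ in volume at least $c(b'\sigma)^{|I|}$. ∎

*Proof of Corollary 1.* Take $\sigma=1$, $F=\{0\}$ and $\eta=(\theta_{S_0},\sqrt{B\theta_{S_1}})$. Assumptions M, S(1) and L hold as in Section 6.1. The map $\eta$ is globally Lipschitz in $z$, we have $|\eta|\asymp|z|$, and the prior is exactly homogeneous. Hence Lemma 3 holds with $D=0$ and with curves of infinite length. Lemmas 4 and 5 therefore hold for all $J$ and all small $\varepsilon$.

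Let $\kappa\le2$, and suppose that $\Delta(\cdot,q)\ge0$. As $\varepsilon\to0$, both $g$ and $\hat g$ tend to $1$ pointwise. Fatou's lemma in (12) gives $w=1$ $\mathbb M$-almost everywhere. Since $m(x,y)>0$, we have $q=q_\pi$ almost everywhere, so $q_\pi$ is admissible.

Let $\kappa>2$. Put $s=K_01$, which is strictly positive and belongs to $L^2(m)$, and let $v_\varepsilon=\sum_ke^{-k\varepsilon}K^ks$. By (10), and by Lemma 4 with $J\to\infty$,
$$\tfrac12\mathcal E(v_\varepsilon)\le\langle v_\varepsilon,s\rangle=\int E_\theta v_\varepsilon\,d\pi_0\le C\,\mathcal E(v_\varepsilon)^{1/2}.$$
Thus $\langle v_\varepsilon,s\rangle\le C$. By monotone convergence, $\sum_kK^ks$ is finite almost everywhere, and Proposition 1 applies. ∎

*Proof of Corollary 2.* Suppose first that such estimators exist. Multiplying $q_n,\dots,q_{2n-1}$ gives a predictor of the next $n$ observations, with gain $\sum_{k=n}^{2n-1}\Delta_k$. This is a free improvement on $F$, so $\kappa>2$ by Theorem 2.

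Conversely, let $\kappa>2$. For a symmetric function $u$ of $n$ observations, let $\bar u(x,y)$ be its average over the $n+1$ subsamples of size $n$ of $(x_1,\dots,x_n,y)$. With $q_\pi$ now denoting the one-step Bayes predictor, redefine
$$Ku(x)=\int\bar u(x,y)\,q_\pi(y\mid x)\,dy,\qquad q_u(y\mid x)=\frac{q_\pi(y\mid x)\,\bar u(x,y)}{Ku(x)}.$$
On the symmetric functions in $L^2(m)$ we have $\langle u',Ku\rangle=\int E_\theta(\bar u'\bar u)\,d\pi$. Hence $K$ is self-adjoint and positive semidefinite.

The variance of a $U$-statistic of order $n$ based on $N$ observations is at most $n/N$ times the variance of its kernel [Hoeffding (1948), Section 5]. This gives (9) with $a=1/(n+1)$.

By concavity, $\log(q_u/q_\pi)\ge W+\log(u/Ku)(X)$, where $W=\overline{\log u}(X,Y)-\log u(X)$. As in Lemma 1, $W_+$ is integrable. The $n+1$ versions of $W$ obtained by choosing which observation comes last have the same law and sum to zero. So $W$ is integrable with mean zero, and Lemma 1 holds with "$\ge$" in place of equality.

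The proof of the lower bound in Theorem 1 now applies, with a symmetric $u_0$ and $\varepsilon=\sigma$. It gives $(n+1)\Delta_n\ge-\sigma$ on $\Theta$ and $(n+1)\Delta_n\ge c-\sigma$ on $F$. ∎

*Proof of Theorem 3.* For $\varepsilon\ge\sigma$, the arguments above use the curves only for $\tau\le1+\sigma^{-1/2}$. It is therefore enough to prove Lemma 3 for curves of that length, with $\varpi=1$ and a suitable normalisation of $\pi$.

Call a coordinate of one of the maps in Assumption R *critical* if $h_j+1=\kappa k_j$. Let $l$ be the largest number of critical coordinates of any map. Divide the original prior by $\sigma^\kappa\log^{l-1}(1/\sigma)$.

Under the normalised measure $\xi^hd\xi$, the variable $-\log\xi^k$ is a sum of independent exponential variables with rates $(h_j+1)/k_j$. At most $l$ of these rates equal $\kappa$, and the others are larger. Hence, for $r\le1$, the original prior mass of $\{|\eta-\eta(\theta^\star)|\le r\}$ is at most $Cr^\kappa\log^{l-1}(e/r)$. As the prior is finite, this gives (a).

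For (b), take a map whose critical coordinates are $1,\dots,l$. Put $\omega=(\xi_2,\dots,\xi_p)$, $\ell(\omega)=\prod_{j\ge2}\xi_j^{k_j}$ and $r=\xi_1^{k_1}\ell(\omega)$. Then
$$\xi^h\,d\xi=k_1^{-1}\,r^{\kappa-1}dr\prod_{j\ge2}\xi_j^{h_j-\kappa k_j}d\xi_j,\qquad0<r<\ell(\omega).$$
For fixed $\omega$, the derivative of $\eta$ with respect to $r$ is $e+k_1^{-1}\xi_1\partial_1e$, which is bounded.

Restrict $\omega$ by requiring $\xi_j\ge\sigma^{c_0}$ for $2\le j\le l$ and $\xi_j\ge1/2$ for $j>l$. If $c_0>0$ is small, then $\ell(\omega)\ge\sqrt\sigma$ on this set for small $\sigma$. Since $h_j-\kappa k_j=-1$ for $j\le l$, the set has mass at least $c\log^{l-1}(1/\sigma)$ under the product measure above.

Define the curves by $r=b'\sigma\tau$, for a small constant $b'$, with $\theta(0,\omega)=\theta^\star$. Take $\mu$ to be the restricted product measure, scaled to have a small constant mass. These choices satisfy (b). ∎
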